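\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\renewenvironment{proof}{{\it Proof.}~~}{\hfill$\square$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Kmin}{K_{\min}}
\newcommand{\Kmax}{K_{\max}}

\title{\LARGE \bf The Consensus Value under Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistent excitation of the communication weights drives a cooperative system to consensus, but one-way failures move the consensus value away from the initial average. For all-to-all networks with mean-field scaling, we compute the exact set of consensus values obtained as the weights vary and the gains range over a given positive interval. It is an explicit polytope, for any number of agents, dimension and excitation parameters. This solves the problem for the linear model and gives an enclosure for each nonlinear one. We then consider arbitrary connected undirected networks, with link strengths bounded from below. There, outages of order $\log T$ in each long window of length $T$ can give almost all the influence to any chosen agent, whatever the size of the network. The logarithmic order is optimal over this class of networks.
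\end{abstract}

\section{INTRODUCTION}

Consensus dynamics describe how a group forms a common opinion, and they are a basic tool of distributed computation, see e.g. \cite{HK,OFM}. In both uses, it matters which value is agreed upon. A network of sensors should return the average of its measurements, and a collective decision should not be dictated by one member.

In this article, we consider $N\geq2$ agents $x_i\in\R^d$ that evolve according to
\begin{equation}\label{e-ODE}
\dot x_i=\frac1N\sum_{j\neq i}M_{ij}(t)K_{ij}(x)(x_j-x_i),
\end{equation}
with $x_i(0)=\bar x_i$. We set $D:=\max_{i,j}|\bar x_i-\bar x_j|$. The \emph{gain} $K_{ij}$ is the strength with which agent $j$ attracts agent $i$. The standard choice is $K_{ij}=\phi(|x_i-x_j|)$, and a constant $\phi$ gives the \emph{linear model}. The \emph{weight} $M_{ij}(t)\in[0,1]$ is the state of the link through which $i$ listens to $j$. Failures are limited by the following condition.

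\begin{definition}[Persistent excitation]
Let $0<\mu\leq T$. A measurable function $M:[0,+\infty)\to[0,1]$ is persistently exciting if
\begin{equation}\label{PE}\tag{PE}
\int_t^{t+T}M(s)\,ds\geq\mu\qquad\forall t\geq0.
\end{equation}
We call $\tau:=T-\mu$ the \emph{outage length} and $p:=\mu/T$ the \emph{availability}.
\end{definition}

Ancona, Bentaibi and Rossi \cite{ABR1} prove consensus for nonlinear models of this form when all weights satisfy \eqref{PE}, see also the earlier work of Moreau \cite{Moreau}. Rates, weaker conditions and second-order models are studied in \cite{BF,ABR2,ABR3,BCGR,CCP}. These results are about convergence. Since $M_{ij}\neq M_{ji}$ is allowed, the average is not preserved, and they do not determine which limits can occur.

The limit has been studied under other assumptions. For random failures, its mean square distance from the average is estimated in \cite{FZ,FH}. For constant matrices, \cite{GJ,FD} ask when the influence of each agent vanishes as $N$ grows. Under instantaneous reciprocity, certain weighted sums of the sorted opinions are monotone \cite{HT}, which constrains the limit. The closest theory is that of Markov chains whose coefficients lie in given intervals at each time \cite{Hartfiel,Skulj}, where dynamic programming provides the extremal solutions. Condition \eqref{PE} instead couples different times, separately for each link. To our knowledge, the set of consensus values that it allows was not known even for the linear model.

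Our main result determines this set. For $u\in[0,1]$, let $\gamma(u):=u\Kmax+(1-u)\Kmin$ and
\begin{equation}\label{e-W}
W(u):=1-\frac{(1-u)\Kmin}{\gamma(u)}\,
\frac{e^{\mu\gamma(u)}-1}{e^{\mu\gamma(u)+u\Kmax\tau}-1}.
\end{equation}
Define $w_k:=W(\frac kN)-W(\frac{k-1}N)$ and the polytope
\begin{equation*}
\mathcal P(\bar x):=\operatorname{conv}\Big\{\sum_{k=1}^Nw_k\bar x_{\rho(k)}:\ \rho\text{ permutation}\Big\}.
\end{equation*}
Finally, let $m$ be the $T$-periodic function equal to $0$ on $[0,\tau)$ and to $1$ on $[\tau,T)$.

\begin{theorem}\label{thm:main}
Fix $\bar x\in(\R^d)^N$, $0<\mu\leq T$ and $0<\Kmin\leq\Kmax$. Consider the following conditions:

\noindent{\bf (H1)} The gains $K_{ij}:(\R^d)^N\to[0,+\infty)$ are locally Lipschitz continuous.

\noindent{\bf (H2)} One has $\Kmin\leq K_{ij}(x)\leq\Kmax$ whenever all agents lie in the convex hull of the initial data.

\noindent{\bf (H3)} All weights $M_{ij}$ satisfy \eqref{PE}.

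\noindent Then:

\noindent(i) Under (H1)--(H3), the solution of \eqref{e-ODE} converges to a consensus value $x^*\in\mathcal P(\bar x)$.

\noindent(ii) Every point of $\mathcal P(\bar x)$ is the consensus value of a system satisfying (H1)--(H3). Each gain can be taken constant, and each weight $T$-periodic with values in $\{0,1\}$ and at most one outage per period.

\noindent(iii) If $d=1$ and $\bar x_1>\dots>\bar x_N$, the largest consensus value is $\sum_kw_k\bar x_k$. It is reached if and only if, along the solution, for all $j<i$ and almost every $t$,
\[
M_{ij}K_{ij}=\Kmax,\qquad M_{ji}K_{ji}=\Kmin\,m(t).
\]
\end{theorem}

For the linear model one takes $\Kmin=\Kmax$, and $\mathcal P(\bar x)$ is exactly the set of values that failures can produce. For a prescribed nonconstant $\phi$, it is an enclosure of that set. The function $W$ does not depend on $N$, and $W(k/N)$ is the largest share of the final decision that $k$ agents can obtain. In particular, each agent has a share of order $1/N$.

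Our second result shows that this protection can be lost on sparse networks, where the strength of a link does not decrease with $N$. Given a connected undirected graph on the agents, we write $j\sim i$ for adjacency and consider
\begin{equation}\label{e-graph}
\dot x_i=\sum_{j\sim i}M_{ij}(t)K_{ij}(x)(x_j-x_i).
\end{equation}
Conditions (H1)--(H3) now refer to both directions of each edge. For both systems one has $x^*=\sum_jq_j\bar x_j$, where $q$ is a probability vector defined in Lemma \ref{l-limit}. We call $q_j$ the \emph{influence} of agent $j$.

\begin{theorem}\label{thm:graph}
Let $0<\mu<T$ and $\kappa>0$.

\noindent(i) For every connected graph and every agent $r$, there are periodic weights with values in $\{0,1\}$ that satisfy \eqref{PE} and have the following property. For all initial data and all gains satisfying (H1)--(H2) with $\Kmin\geq\kappa$, the solution of \eqref{e-graph} has $q_r\geq1-\varepsilon$ and $|x^*-\bar x_r|\leq\varepsilon D$, where
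\[
\varepsilon:=\lceil2T/\tau\rceil\,e^{-\kappa\tau/2}.
\]

\noindent(ii) Let $K_{ij}\equiv\kappa$ and $\kappa T\geq16(\kappa\tau+1)e^{2\kappa\tau}$. Fix a sufficiently large degree $\Delta$, depending on $\kappa T$ and $\kappa\tau$. Then, on connected $\Delta$-regular graphs, $\max_jq_j$ tends to zero as the girth tends to infinity, uniformly over all weights satisfying \eqref{PE}.
\end{theorem}

The girth is the length of a shortest cycle, and regular graphs of any large degree and girth exist \cite{ES}. With $\kappa=1$ and $T$ large, outages of length $2\log T$ thus let one agent decide on every network. Outages of length $c\log T$ with $c<1/2$ do not. For instance, $T=10^6$ and $\tau=32$ give an availability above $99.99\%$ on each link, and yet allow $q_r>0.99$ for any $N$.

Part (i) uses outages that travel through the network. The idea that moving patterns of weights create a drift is known for random walks, see \cite{ABGK}. The gain in stationary probability obtained by biasing each step of a walk is studied in \cite{ABKLP}.

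The article is organized as follows. Section \ref{s-models} presents the models and the barrier on which Theorem \ref{thm:main} rests. Sections \ref{s-proof} and \ref{s-graph} contain the proofs of the two theorems. Section \ref{s-app} gives applications, and Section \ref{s-concl} lists open questions.

\section{Models of opinion formation}\label{s-models}

The two models of \cite{ABR1} have the form \eqref{e-ODE}, with $K_{ij}=\lambda_i\phi(|x_i-x_j|)$ and $\phi\geq0$ Lipschitz continuous. Let $\phi_{\min}>0$ and $\phi_{\max}$ be the extrema of $\phi$ on $[0,D]$. In the classical scaling $\lambda_i=1$, condition (H2) holds with these two constants. In the scaling of Motsch and Tadmor \cite{MT}, one has $\lambda_i=N/\sum_{l=1}^N\phi(|x_i-x_l|)$, and (H2) holds with $\Kmax=1/\Kmin=\phi_{\max}/\phi_{\min}$. Gains that depend on the pair of agents are considered in \cite{ABR3}.

\subsection{General properties}

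As in \cite{ABR3,BCGR}, we evaluate the gains along a given solution of \eqref{e-ODE} or \eqref{e-graph}. That solution then solves a linear system
\begin{equation}\label{e-lin}
\dot x_i=\sum_ja_{ij}(t)(x_j-x_i),\qquad a_{ij}\geq0,\quad a_{ii}=0.
\end{equation}
We denote by $P(t,s)$, for $t\geq s$, its $N\times N$ transition matrix. It is nonnegative and its rows sum to one. Hence the agents stay in the convex hull of the initial data, and solutions are global. For $q\in\R^N$ and a set $A$ of agents, we write $q(A):=\sum_{j\in A}q_j$, and $\one_A$ for the indicator vector of $A$.

The next lemma is standard.

\begin{lemma}\label{l-limit}
Let $\sum_ja_{ij}\leq C$ for all $i$. Assume that $\int_t^{t+T}a_{ij}\geq\nu>0$ for all $t$ and all adjacent $i,j$ in a connected graph. Then, for adjacent $i,j$,
\begin{equation}\label{e-entries}
P_{jj}(t+T,t)\geq e^{-CT},\quad P_{ij}(t+T,t)\geq\nu e^{-CT}.
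\end{equation}
As $t\to+\infty$, all rows of $P(t,s)$ converge to a probability vector $q^s$ with positive entries, at a rate depending only on $N,C,T,\nu$. We call $q:=q^0$ the influence vector.
\end{lemma}
\begin{proof}
Differentiating in the first time variable, we have $\dot P_{jj}\geq-CP_{jj}$ and $\dot P_{ij}\geq-CP_{ij}+a_{ij}P_{jj}$. Integration gives \eqref{e-entries}. Hence all entries of $P(t+NT,t)$ are at least $\epsilon_0:=(\min\{1,\nu\}e^{-CT})^N$. In each column of $P(t,s)$, the minimum is non-decreasing in $t$ and the maximum is non-increasing. Their difference is multiplied by at most $1-\epsilon_0$ in time $NT$. The common limit is at least $\epsilon_0$.
\end{proof}

Among persistently exciting weights, $m$ provides its service as late as possible.

\begin{lemma}\label{l-cumul}
If $M$ satisfies \eqref{PE}, then $\int_0^tM\geq\int_0^tm$ for all $t\geq0$.
\end{lemma}
\begin{proof}
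Write $t=kT+s$ with $k$ integer and $s\in[0,T)$. We have $\int_0^{kT}M\geq k\mu$. Since $0\leq M\leq1$, we also have $\int_{kT}^tM\geq\max\{0,\mu-(T-s)\}$. Both are equalities for $m$.
\end{proof}

\subsection{Dynamics on the real line}

Our key estimate only needs a lower bound on the service accumulated since time zero. Fix bounded measurable functions $0\leq b_j(t)\leq c_j(t)$. We call the coefficients of \eqref{e-lin} \emph{admissible} if, for all $i\neq j$ and $t\geq0$,
\begin{equation}\label{e-adm}
0\leq a_{ij}(t)\leq c_j(t),\qquad\int_0^ta_{ij}\geq\int_0^tb_j.
\end{equation}
For a nonempty proper set $A$ of agents, define
\begin{gather*}
\alpha_A:=\sum_{j\in A}c_j,\qquad\beta_A:=\sum_{j\notin A}b_j,\\
G_A(t):=e^{-\int_0^t(\alpha_A+\beta_A)},\qquad Y_A(t):=\int_0^t\alpha_AG_A.
\end{gather*}
We say that the coefficients \emph{favor} $A$ if, almost everywhere,
\[
a_{ij}=c_j,\quad a_{ji}=b_i\qquad\text{for all }j\in A,\ i\notin A.
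\]
This puts no condition on links inside $A$ or inside its complement.

As in \cite{ABR1}, we compare solutions with exponential barriers. The new point is that the barrier of each agent depends on the service that this agent has actually received.

\begin{lemma}\label{l-barrier}
For all admissible coefficients and all $i,t$,
\begin{equation}\label{e-barrier}
\sum_{j\in A}P_{ij}(t,0)\leq Y_A(t)+\one_A(i)\,G_A(t).
\end{equation}
Equality holds if the coefficients favor $A$.
\end{lemma}
\begin{proof}
We drop the subscript $A$ from $\alpha,G,Y$. For $i\in A$, set
\[
\beta_i:=\sum_{j\notin A}a_{ij},\qquad g_i(t):=e^{-\int_0^t(\alpha+\beta_i)}.
\]
By \eqref{e-adm}, we have $0<g_i\leq G$. Define the barrier
\[
z_i:=Y+g_i\ \text{ for }i\in A,\qquad z_i:=Y\ \text{ for }i\notin A,
\]
and its defect $e_i:=\dot z_i-\sum_ja_{ij}(z_j-z_i)$. For $i\notin A$, we have $\dot z_i=\alpha G$, hence
\begin{equation}\label{e-defect}
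e_i=\sum_{j\in A}(c_jG-a_{ij}g_j)\geq0.
\end{equation}
For $i\in A$, we have $\dot z_i=\alpha(G-g_i)-\beta_ig_i$. The agents outside $A$ contribute exactly $-\beta_ig_i$ to the sum in $e_i$. Hence
\begin{align*}
e_i&=\alpha(G-g_i)-\sum_{j\in A}a_{ij}(g_j-g_i)\\
&=\sum_{j\in A}\big[(c_j-a_{ij})(G-g_i)+a_{ij}(G-g_j)\big]\geq0.
\end{align*}
Since $z(0)=\one_A$, variation of constants gives
\begin{equation}\label{e-duhamel}
z(t)=P(t,0)\one_A+\int_0^tP(t,s)e(s)\,ds.
\end{equation}
Thus $P(t,0)\one_A\leq z(t)$ componentwise, and \eqref{e-barrier} follows from $g_i\leq G$. If the coefficients favor $A$, then $g_i=G$ for all $i\in A$ and all defects vanish.
\end{proof}

We pass to general data by summation by parts. Let $A_k:=\{1,\dots,k\}$. If $q,q'$ are probability vectors and $v\in\R^N$, then
\begin{equation}\label{e-abel}
\langle q-q',v\rangle=\sum_{k=1}^{N-1}(v_k-v_{k+1})\big(q(A_k)-q'(A_k)\big).
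\end{equation}
We call \emph{ranked} the coefficients given by $a_{ij}=c_j$ for $j<i$ and $a_{ij}=b_j$ for $j>i$. They are admissible, and they favor all the sets $A_1,\dots,A_{N-1}$ at once.

\begin{proposition}\label{p-max}
Let $d=1$ and $\bar x_1\geq\dots\geq\bar x_N$. Let $x$ solve \eqref{e-lin} with admissible coefficients, and let $x^+$ solve it with the ranked ones, both starting from $\bar x$. Then $x_i(t)\leq x_i^+(t)$ for all $i,t$.
\end{proposition}
\begin{proof}
Apply \eqref{e-abel} with $v=\bar x$ to the $i$-th rows of the two transition matrices. By Lemma \ref{l-barrier}, no term is positive.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{s-proof}

In this section we choose
\[
c_j=\Kmax/N,\qquad b_j(t)=\Kmin\,m(t)/N.
\]
Under (H1)--(H3), the coefficients $a_{ij}=M_{ij}K_{ij}/N$ are admissible by Lemma \ref{l-cumul}. By Lemma \ref{l-limit}, consensus holds with $x^*=\sum_jq_j\bar x_j$. We first find the extreme values on the line, then the whole set in $\R^d$.

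\subsection{Proof in $\R$}

Let $A$ be a nonempty proper set of agents, $u:=|A|/N$ and $\gamma:=\gamma(u)$. Then $\alpha_A=u\Kmax$ and $\beta_A=(1-u)\Kmin m$. Since $G_A\to0$, we have $\int_0^\infty(\alpha_A+\beta_A)G_A=1$, that is
\[
Y_A(\infty)=1-\int_0^\infty\beta_AG_A.
\]
Moreover, $G_A(t+T)=e^{-\alpha_A\tau-\gamma\mu}G_A(t)$ and
\[
\int_0^T\beta_AG_A=(1-u)\Kmin\,e^{-\alpha_A\tau}\,\frac{1-e^{-\gamma\mu}}{\gamma}.
\]
Summing the geometric series gives $Y_A(\infty)=W(u)$. Letting $t\to+\infty$ in Lemma \ref{l-barrier}, we obtain
\begin{equation}\label{e-coalition}
q(A)\leq W(|A|/N),
\end{equation}
with equality if the coefficients favor $A$.

{\bf Claim 1.} Equality in \eqref{e-coalition} holds only if the coefficients favor $A$.

All components of the barrier $z(t)$ converge to $W(u)$. By \eqref{e-duhamel} and Fatou's lemma,
\[
W(u)-q(A)\geq\int_0^\infty\langle q^s,e(s)\rangle\,ds.
\]
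The entries of $q^s$ are positive, so equality in \eqref{e-coalition} forces $e=0$ almost everywhere. By \eqref{e-defect}, this gives $a_{ij}=c_j$ and $g_j=G_A$ for all $j\in A$, $i\notin A$. The second identity means that $\sum_{i\notin A}\int_0^t(a_{ji}-b_i)=0$ for all $t$. Each term of the sum is nonnegative, hence zero. Thus $a_{ji}=b_i$ almost everywhere, and Claim 1 is proved.

The ranked coefficients come from a system satisfying (H1)--(H3). They give equality in \eqref{e-coalition} for each $A_k$, so their influence vector is $w=(w_1,\dots,w_N)$. Let now $\bar x_1>\dots>\bar x_N$. By \eqref{e-abel} and \eqref{e-coalition}, we have $\langle q,\bar x\rangle\leq\langle w,\bar x\rangle$. By Claim 1, equality holds if and only if the coefficients favor every $A_k$, i.e. they are the ranked ones. This proves (iii).

\subsection{Proof for any dimension}

Let $Q$ be the set of probability vectors that satisfy \eqref{e-coalition} for all $A$. By relabeling the agents, each permutation of $w$ is an influence vector, hence it lies in $Q$. By \eqref{e-abel}, each linear functional reaches its maximum over $Q$ at one of these permutations. Therefore $Q$ is their convex hull, as in Rado's theorem \cite{Rado}, and
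\[
\mathcal P(\bar x)=\Big\{\sum_jq_j\bar x_j:\ q\in Q\Big\}.
\]
Together with \eqref{e-coalition}, this proves (i).

It remains to show that every $q\in Q$ is an influence vector. Since $q$ is not a linear function of the weights, we use a topological argument. Let $\Theta:=[0,1]^{N(N-1)}$, with coordinates $\theta_{ij}$ for $i\neq j$.

\begin{lemma}\label{l-onto}
Let $\Psi$ be a continuous map from $\Theta$ to probability vectors, and let $f$ be a real function on the nonempty proper sets of agents. Assume that $\Psi(\theta)(A)=f(A)$ whenever $\theta_{ij}=1$ and $\theta_{ji}=0$ for all $j\in A$, $i\notin A$. Then $\Psi(\Theta)$ contains every probability vector $q$ such that $q(A)\leq f(A)$ for all $A$.
\end{lemma}
\begin{proof}
For $v\in\R^N$, set
\[
\theta_{ij}(v):=\min\{1,\max\{0,v_j-v_i\}\}
\]
and $\psi(v):=\Psi(\theta(v))$. We claim that $\langle q-\psi(v),v\rangle\leq N$. Order the agents so that $v_1\geq\dots\geq v_N$, and use \eqref{e-abel}. If $v_k-v_{k+1}\geq1$, then $\psi(v)(A_k)=f(A_k)$ and the $k$-th term is not positive. Otherwise, that term is at most $1$. This proves the claim.

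For $\epsilon>0$, the map $v\mapsto(q-\psi(v))/\epsilon$ is continuous and bounded. By Brouwer's theorem, it has a fixed point $v$. At this point,
\[
|q-\psi(v)|^2=\epsilon\langle q-\psi(v),v\rangle\leq\epsilon N.
\]
Since $\epsilon$ is arbitrary and $\Psi(\Theta)$ is compact, $q\in\Psi(\Theta)$.
\end{proof}

Given $\theta\in\Theta$, take the constant gains
\[
K_{ij}:=\Kmin+\theta_{ij}(\Kmax-\Kmin).
\]
Let $M_{ij}$ be $T$-periodic, equal to $0$ on $[0,(1-\theta_{ij})\tau)$ and to $1$ on the rest of $[0,T)$. Conditions (H1)--(H3) hold. Moreover, $\theta_{ij}=1$ gives $a_{ij}=c_j$, and $\theta_{ij}=0$ gives $a_{ij}=b_j$.

Let $\Psi(\theta)$ be the influence vector. The coefficients depend continuously on $\theta$ in $L^1(0,t)$, hence $P(t,0)$ is continuous in $\theta$. The convergence in Lemma \ref{l-limit} is uniform, so $\Psi$ is continuous too. By the equality case of \eqref{e-coalition}, Lemma \ref{l-onto} applies with $f(A)=W(|A|/N)$. Thus $\Psi(\Theta)=Q$, which proves (ii). \hfill$\square$

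\begin{remark}
The same argument gives the exact reachable set of each agent $i$ at each finite time $t$. Take as $\Psi(\theta)$ the $i$-th row of $P(t,0)$, and as $f(A)$ the right-hand side of \eqref{e-barrier}. By Lemmas \ref{l-barrier} and \ref{l-onto}, the values of $x_i(t)$ under (H1)--(H3) are exactly the points $\sum_jq_j\bar x_j$, where $q$ is a probability vector with $q(A)\leq f(A)$ for all $A$.
\end{remark}

\section{Proof of Theorem \ref{thm:graph}}\label{s-graph}

We use the probabilistic meaning of \eqref{e-lin}. Consider a random walk on the agents that runs backward in time, and jumps from $v$ to $v'$ at rate $a_{vv'}$. By Kolmogorov's equation, $P_{ij}(t,s)$ is the probability that the walk started from $i$ at time $t$ is at $j$ at time $s$. Given a root $r$, we call \emph{level} of a vertex its graph distance from $r$. For each vertex other than $r$, we choose a neighbour of lower level and call it the \emph{parent}.

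\subsection{Proof of (i)}

Set $h:=\tau/2$, $n:=\lceil T/h\rceil$ and $\eta:=e^{-\kappa h}$, so that $\varepsilon=n\eta$. On the interval $[kh,(k+1)h)$, each agent whose level is congruent to $k$ or $k+1$ modulo $n$ listens only to its parent, with weight $1$. If this agent is $r$, it listens to nobody. All weights of the other agents are equal to $1$. The weights have period $nh\geq T$ and vanish for a time at most $\tau$ per period, so \eqref{PE} holds.

Fix a solution, and run the corresponding walk from $r$ at time $lnh$ back to time $0$, with $l\in\mathbb N$. Let $U_k$ be the smallest integer that is congruent to $k$ modulo $n$ and not less than the level of the walk at time $kh$.

Between times $(k+1)h$ and $kh$, the walk cannot move outward from the level $U_{k+1}$, nor from the level $U_{k+1}-1$. The first fact gives
\[
U_k\leq U_{k+1}-1+n.
\]
Suppose that $U_{k+1}\geq1$. Either the walk is already below this level, or it jumps to its parent at rate at least $\kappa$. By the second fact, we then have $U_k\leq U_{k+1}-1$ with conditional probability at least $1-\eta$.

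Let $\hat U$ be the following Markov chain on the nonnegative integers, started from $0$. From $0$, it moves to $n-1$. From $v\geq1$, it moves to $v-1+n$ with probability $\eta$, and to $v-1$ otherwise. We can couple it with $U_{ln},\dots,U_0$ so that it is never smaller. Indeed, when the two values agree we use the estimates above. When they differ, they differ by at least $n$, and one step cannot reverse their order. Hence
\[
P_{rr}(lnh,0)\geq\pi_l,
\]
where $\pi_l$ is the probability that $\hat U=0$ after $ln$ steps.

Since $\pi_1>0$, the state $0$ is aperiodic for the $n$-step chain, so $\pi_l$ has a limit $\pi$. The mean increment of $\hat U$ is $n\eta-1$, plus an additional $n(1-\eta)$ at $0$. This state is visited only after multiples of $n$ steps. The mean of $\hat U$ after $ln$ steps is therefore
\[
ln(n\eta-1)+n(1-\eta)\sum_{k=0}^{l-1}\pi_k,
\]
and it is nonnegative. Dividing by $ln$ and letting $l\to\infty$, we get $q_r\geq\pi\geq1-n\eta$. Finally, $|x^*-\bar x_r|\leq(1-q_r)D$. \hfill$\square$

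\subsection{Proof of (ii)}

We rescale time so that $\kappa=1$. Set
\[
\delta:=e^{-\tau-1},\qquad n:=\lceil2/\delta^2\rceil,\qquad\zeta:=\sqrt{1-\delta/2}.
\]
Since $2e^2+1<16$, the hypothesis gives
\begin{equation}\label{e-n}
(n-1)(\tau+1)+1\leq T.
\end{equation}

{\bf Claim 2.} The following holds for all large $\Delta$. On the infinite rooted $\Delta$-regular tree, run a walk from any vertex during an interval $I$ of length $T$. Let its rates satisfy $0\leq M_{vv'}\leq1$ and $\int_I(1-M_{vv'})\leq\tau$ on each link. Then its total change of level $\Gamma$ satisfies $\E\zeta^\Gamma\leq0.9$.

We prove the claim. For a vertex $v$, consider the times at which the average of $M_{vv'}$ over its children $v'$ is less than $1/(\tau+1)$. By Markov's inequality, they have measure at most $\tau+1$. Enlarge them to a set $I_v\subset I$ of measure exactly $\tau+1$. Outside $I_v$, the total rate from $v$ to its children is at least $R:=(\Delta-1)/(\tau+1)$.

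Construct the walk from independent Poisson clocks of rate $1$, one for each directed link. A ring at time $t$ is accepted with probability $M_{vv'}(t)$. Call $v$ \emph{closed} if the clock from $v$ to its parent does not ring in $I_v$, using a fictitious clock for the root. This event has probability $\delta$.

Let $v_1,v_2,\dots$ be the distinct visited vertices, in order of first visit. The vertex $v_k$ is determined by the clocks and acceptances on the links leaving $v_1,\dots,v_{k-1}$. Hence the events ``$v_k$ is closed'' are independent trials with success probability $\delta$. After the last visited vertex, we continue with fresh trials. Let $J$ be the index of the first success, and $B$ the number of successes in the first $n$ trials. Then
\begin{equation}\label{e-moments}
\E\zeta^{-2J}=2,\qquad\E\zeta^{2B}=(1-\delta^2/2)^n\leq e^{-1}.
\end{equation}

Let $Z$ be the number of jumps to a parent. Their rate is at most $1$, so $Z$ is dominated by a Poisson variable of mean $T$. Fix $n'\geq n$. Let $S$ be the total time that the walk spends at the vertices $v_k$ with $k\leq n'$, outside the respective sets $I_{v_k}$. From each vertex, the walk jumps to a child at most $1+Z$ times. Comparing the expected number of these jumps with their rate, we get
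\[
R\,\E S\leq n'(1+T).
\]

Let $\mathcal E$ be the event that $S<1$, that $J\leq n'$, and that no jump from a vertex $v_k$ with $k\leq n'$ to its parent occurs outside $I_{v_k}$. Its complement has probability at most $2\E S+(1-\delta)^{n'}$. This is arbitrarily small if we first choose $n'$ large, then $\Delta$ large.

On $\mathcal E$, the walk visits at least $n$ vertices, by \eqref{e-n} and $S<1$. We show that $\Gamma\geq B-J$ on $\mathcal E$.

\noindent{\bf Case 1.} Fewer than $J$ vertices are visited. Then $J>n$, so $B=0$, and $\Gamma\geq-J$.

\noindent{\bf Case 2.} The vertex $v_J$ is visited. Its level is at least the initial one minus $J-1$. After reaching a closed vertex $v_k$ with $k\leq n'$, the walk never leaves the subtree of $v_k$. Thus each further closed vertex among the first $n$ is a strict descendant of the previous one. This gives $\Gamma\geq-(J-1)+\max\{B-1,0\}\geq B-J$.

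Outside $\mathcal E$ we use $\Gamma\geq-Z$. By \eqref{e-moments} and the Cauchy--Schwarz inequality,
\[
\E\zeta^\Gamma\leq\sqrt{2/e}+\big(\E\zeta^{-2Z}\big)^{1/2}\,\mathbb P(\mathcal E^c)^{1/2}.
\]
The factor $\E\zeta^{-2Z}$ is bounded independently of $\Delta$ and $n'$, and $\sqrt{2/e}<0.86$. Claim 2 follows.

We now take a $\Delta$-regular graph of girth larger than $6H$, with $H\in\mathbb N$, and any root $r$. Let $V_i$ be $\zeta$ raised to the level of $i$. The walk lifts to the covering tree, and the covering map preserves levels up to $3H$. Let $\rho_H$ be the probability that a Poisson variable of mean $\Delta T$ exceeds $H$. It bounds the probability of more than $H$ jumps in time $T$.

Let $P:=P(t+T,t)$. If the level of $i$ is at most $2H$, Claim 2 gives $(PV)_i\leq0.9V_i+\rho_H$. Otherwise, $(PV)_i\leq\zeta^H+\rho_H$. Hence $PV\leq0.9V+\zeta^H+\rho_H$ componentwise. Iterating over consecutive windows and using $V_r=1$, we obtain
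\[
q_r\leq\langle q,V\rangle\leq10(\zeta^H+\rho_H).
\]
The right-hand side does not depend on $r$ or on the weights, and it tends to zero as $H\to\infty$. \hfill$\square$

\section{Applications}\label{s-app}

We return to all-to-all networks, and denote by $\bar x_{\rm av}$ the initial average. As an example, take $\phi\equiv1$ with the values $N=10$ and $T=1$ used in the simulations of \cite{ABR1}. Place five agents at $0$ and five at $1$. The consensus values fill the interval $[1-W(\frac12),W(\frac12)]$. For $\mu=0.6$, $0.3$ and $0.1$, its right endpoint is about $0.665$, $0.809$ and $0.928$.

\subsection{Influence and accuracy}

\begin{corollary}\label{c-bias}
For \eqref{e-ODE} under (H1)--(H3), one has
\[
|x^*-\bar x_{\rm av}|\leq D\max_{k}\big(W(k/N)-k/N\big),
\]
and equality occurs for some system and some data with $D>0$. Moreover, for every $j$,
\[
\frac{\Kmin}{\Kmax}\,\frac{e^{\Kmax\mu}-1}{e^{\Kmax T}-1}\leq Nq_j\leq\frac{\Kmax}{\Kmin}+\frac{\Kmax\tau}{1-e^{-\Kmin\mu}}.
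\]
These are the best constants that do not depend on $N$.
\end{corollary}
\begin{proof}
Let $A:=\{j:q_j>1/N\}$. Then $x^*-\bar x_{\rm av}$ is $q(A)-|A|/N$ times a difference of two points of the initial convex hull. The first bound follows from \eqref{e-coalition}. It is reached by the ranked coefficients with $\bar x=\one_{A_k}$, for the best $k$.

Since $w\in Q$, we have $w(A_{k-1}\cup\{k+1\})\leq w(A_k)$, that is $w_{k+1}\leq w_k$. This holds for all $N$, so $W$ is concave. The extreme values of $q_j$ on $Q$ are $w_N$ and $w_1$. By concavity, $Nw_N\geq W'(1)$ and $Nw_1\leq W'(0)$, with equality in the limit $N\to\infty$. Differentiating \eqref{e-W} gives the two constants.
\end{proof}

Thus outages can amplify an agent only linearly in $\tau$, while they can silence it exponentially.

We now find the level of service needed for a given accuracy, when the designer is free to choose the nonlinearity. For $K_{ij}=\phi(|x_i-x_j|)$, let $\mathcal B(\phi)$ be the supremum of $|x^*-\bar x_{\rm av}|/D$ over all $N$, $d$, data with $D>0$, and weights satisfying \eqref{PE}.

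\begin{corollary}
Over all positive Lipschitz functions $\phi$,
\[
\inf_\phi\mathcal B(\phi)=\frac{1-\sqrt p}{1+\sqrt p}.
\]
\end{corollary}
\begin{proof}
Let $W_0(u):=u/(u+p(1-u))$. The maximum of $W_0(u)-u$ is the stated value, reached at $u=\sqrt p/(1+\sqrt p)$. For $\phi\equiv\kappa$ and $\kappa\to0$, the function $W$ converges uniformly to $W_0$. Corollary \ref{c-bias} then gives the upper bound.

For any $\phi$, take $M_{ij}\equiv p$ if $i\in A$, and $M_{ij}\equiv1$ otherwise. By symmetry of the gains, $\sum_{i\in A}x_i+p\sum_{i\notin A}x_i$ is constant. With $\bar x=\one_A$ we get $x^*=W_0(|A|/N)$. Since $|A|/N$ can be any rational number in $(0,1)$, the lower bound follows.
\end{proof}

For instance, no $\phi$ guarantees an error of at most $0.01D$ unless the availability exceeds $96\%$.

\subsection{A prescribed nonlinear model}

On the line, the largest consensus value of a given monotone model can be located up to an error proportional to $\tau$, provided that windows are short.

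\begin{proposition}
Let $d=1$ and $K_{ij}=\phi(|x_i-x_j|)$, with $\phi$ positive and Lipschitz. Assume that $F(s):=s\phi(|s|)$ is non-decreasing and $L$-Lipschitz on $[-D,D]$, and that $LT\leq1$. Let $F^+:=\max\{F,pF\}$, and let $z^*$ be the consensus value of
\[
\dot z_i=\frac1N\sum_jF^+(z_j-z_i),\qquad z(0)=\bar x.
\]
Then, over all weights satisfying \eqref{PE},
\[
z^*\leq\sup x^*\leq z^*+\frac{12L^2\tau D}{p\,\phi_{\min}}.
\]
\end{proposition}
\begin{proof}
The function $z$ solves \eqref{e-ODE} with weights in $\{p,1\}$. This gives the existence of $z^*$ and the first inequality.

Extend $F$ by constants outside $[-D,D]$. Let $x$ be any solution, with diameter $D(t)$. Define
\[
h_{ij}(t):=\frac1T\int_t^{t+T}(t+T-s)(1-M_{ij}(s))\,ds\in[0,\tau].
\]
Then $M_{ij}-\dot h_{ij}=\frac1T\int_t^{t+T}M_{ij}\in[p,1]$. Set
\[
y_i:=x_i-\frac1N\sum_{j\neq i}h_{ij}F(x_j-x_i).
\]
We have $|y_i-x_i|\leq\tau LD(t)$ and $|\frac d{dt}F(x_j-x_i)|\leq2L^2D(t)$. Therefore
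\[
\dot y_i\leq\frac1N\sum_jF^+(y_j-y_i)+4\tau L^2D(t).
\]
Since $F^+$ is non-decreasing, the derivative of $\max_i(y_i-z_i)$ is at most $4\tau L^2D(t)$ almost everywhere. Hence
\[
x^*-z^*\leq\tau LD+4\tau L^2\int_0^\infty D(t)\,dt.
\]
By \eqref{e-entries} with $C=L$, all entries of $P(t+T,t)$ are at least $\phi_{\min}\mu/(eN)$. Thus $D(t+T)\leq(1-\phi_{\min}\mu/e)D(t)$, and the integral is at most $eD/(p\phi_{\min})$. We conclude by $p\phi_{\min}\leq L$ and $1+4e<12$.
\end{proof}

\subsection{Second-order systems}

Lemma \ref{l-barrier} does not need a uniform lower bound on the gains. It therefore applies to the Cucker--Smale model \cite{CS} with failures, given by $\dot x_i=v_i$ and
\[
\dot v_i=\frac1N\sum_{j\neq i}M_{ij}(t)\phi(|x_i-x_j|)(v_j-v_i).
\]

\begin{corollary}
Let $\phi$ be positive, Lipschitz and non-increasing, and let (H3) hold. Let $D_x,D_v>0$ bound the initial diameters in position and velocity. Assume that all agents, except a fraction $u\in(0,1)$, start with the same velocity $v^0$. Then, for all $i$,
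\[
\limsup_{t\to+\infty}\frac{|v_i(t)-v^0|}{D_v}\leq u\phi(0)\int_0^\infty e^{-u\phi(0)t-(1-u)\sigma(t)}dt,
\]
where $\sigma(t):=\int_0^tm(s)\phi(D_x+sD_v)\,ds$. If $\int_0^\infty\phi=+\infty$, this bound tends to zero as $u\to0$, uniformly in $N$.
\end{corollary}
\begin{proof}
The velocities solve \eqref{e-lin}, so distances at time $s$ are at most $D_x+sD_v$. The function $\phi(D_x+sD_v)$ is non-increasing in $s$. By Lemma \ref{l-cumul} and integration by parts, \eqref{e-adm} holds with $c_j=\phi(0)/N$ and $b_j=\dot\sigma/N$. The estimate is then Lemma \ref{l-barrier} for the set of exceptional agents, as $t\to+\infty$.

If $\phi$ is not integrable, then $\sigma(\infty)\geq\mu\sum_{k\geq1}\phi(D_x+kTD_v)=+\infty$. The last statement follows by dominated convergence in the variable $u\phi(0)t$.
\end{proof}

For non-integrable $\phi$, a small minority therefore cannot use persistently exciting failures to steer the flock.

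\section{Conclusions and future directions}\label{s-concl}

We have determined the consensus values that \eqref{PE} allows on all-to-all networks with gains in a given interval, together with the failures that produce the extreme ones. On general networks, we have shown that outages of logarithmic length suffice to give one agent control of the result.

Two questions remain open. The first is the exact set of consensus values for a prescribed nonconstant $\phi$. For it we have an enclosure and, for monotone models on the line, an approximation for short windows. The second is the critical constant in Theorem \ref{thm:graph}: our bounds place the critical value of $\kappa\tau/\log(\kappa T)$ asymptotically between $1/2$ and $2$.

\end{document}
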